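# A Chebyshev-rate algorithm for sparse signal reconstruction without strong convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a projection-type algorithm for $\ell_1$-regularized least squares with an arbitrary sensing matrix $A$. An iteration uses one gradient, one projection onto a box and no line search. The iterates converge R-linearly to a solution for all parameters $L\ge\|A\|^2$ and $\mu\in(0,L)$. If $\mu$ does not exceed a positive error bound constant, which depends on the instance and the starting point, then the distance to the solution set after $k$ steps is at most $R_0/T_k\big(\frac{L+\mu}{L-\mu}\big)$. Here $T_k$ is the Chebyshev polynomial and $R_0$ measures the initial error. No rank, uniqueness or nondegeneracy assumption is needed. On this class of instances, no deterministic method using $k$ gradients has a smaller worst-case error when $A$ has at least $2k+2$ rows.

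**Mathematics Subject Classifications.** 90C25, 90C20, 65K05, 90C60.

**Keywords.** Compressive sensing, projection-type algorithm, Chebyshev iteration, error bound, R-linear convergence.

## 1. Introduction

In compressive sensing, a sparse signal is reconstructed from measurements $y\in R^m$ taken with a matrix $A\in R^{m\times n}$, usually with $m\ll n$. The standard model is basis pursuit denoising,

$$\min_{x\in R^n}\ \varphi(x):=f(x)+h(x),\qquad f(x)=\tfrac12\|Ax-y\|^2,\quad h(x)=\rho\|x\|_1, \tag{1.1}$$

with $\rho>0$. Its solution set $X^*$ is nonempty and compact but need not be a single point. We denote the optimal value by $\varphi^*$ and the distance from $x$ to $X^*$ by $\operatorname{dist}(x)$, and we fix a positive number $L\ge\|A\|^2$.

Feng and Wang [7] rewrote (1.1) as a linear variational inequality and solved it by an extragradient-type method without line search. Their main theorem gives linear convergence with a factor involving an error bound constant that is not evaluated. Tseng [16] gave a general theory of this kind. Quantitative results usually start from the quadratic growth condition

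$$\varphi(x)-\varphi^*\ge\tfrac{\sigma}{2}\operatorname{dist}(x)^2\quad\text{whenever }\varphi(x)\le\varphi(x^0), \tag{1.2}$$

where $x^0$ is the starting point and $0<\sigma\le L$. Bolte et al. [5] derived (1.2) from Hoffman's bound [9], and related constants are estimated in [6].

Accelerated methods give estimates of the form

$$\operatorname{dist}(x^k)^2=O\big(e^{-ck\sqrt{\sigma/L}}\big), \tag{1.3}$$

and we compare them by the value of $c$ as $\sigma/L\to0$. Under (1.2), restarted FISTA has $c=1/e$ [4,14], constant momentum gives $c=1/2$ [1], and restarting OptISTA [10] gives $c=\sqrt2/e$. If the solution is unique, $c=2-\sqrt2$ is available [2]. Under the stronger assumption $A^\top A\succeq\sigma I$, which excludes $m<n$, the method of Upadhyaya et al. [17] has $c=2$. All these results allow a general smooth convex $f$.

For positive definite linear systems, Chebyshev iteration [8] has $c=4$, which is optimal [15]. For (1.1), local rates have been obtained by linearization or after identification of the support [11,18]. There are also conjugate gradient methods that terminate finitely [13]. These results do not give the global Chebyshev bound.

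In this paper we obtain that bound for (1.1). Our algorithm has a parameter $\mu\in(0,L)$, and we put $\omega=(L+\mu)/(L-\mu)$.

* For every $\mu$, the iterates converge R-linearly to a solution. If $\mu\le\nu_0$, where $\nu_0>0$ is a Hoffman-type constant, then $\operatorname{dist}(x^k)\le R_0/T_k(\omega)$ for all $k$. For $x^0=0$, the number $R_0$ is the largest norm of a solution (Theorems 3.1 and 3.2).
* On that class of instances, this bound is exactly optimal among deterministic methods using $k$ gradients, provided $n\ge m\ge2k+2$ (Theorem 4.1).
* Under (1.2), every $\mu<\sigma$ gives $\|x^k-\hat x\|\le C/T_k(\omega)$ for some solution $\hat x$. Thus any $c<4$ is attained, with a constant $C$ that depends on a dual slack (Theorem 3.2).
* With a constant independent of this slack, (1.2) alone gives any $c<2/\sqrt5$ for a suitable $\mu$ (Theorem 3.3).

The algorithm combines the Chebyshev recurrence with the reflection used in Peaceman–Rachford splitting [12]. The analysis uses a discrete energy of leapfrog type and weighted averages of the iterates, as in [3]. The main difficulty is that this energy is indefinite when $m<n$. We show that the energy dissipated by the projections compensates for the missing curvature.

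Section 2 contains the reformulation, the error bound and the algorithm. Section 3 proves the convergence results, Section 4 proves the lower bound, and Section 5 concludes.

As for notation, $\|\cdot\|$ is the Euclidean or spectral norm and $P_K$ is the projection onto a closed convex set $K$. For a symmetric, possibly indefinite, matrix $H$ we write $H[v]=\langle v,Hv\rangle$. The polynomial $T_k$ is defined by $T_k(\cosh t)=\cosh kt$.

## 2. New formulation and algorithm

Rather than doubling the variables, we introduce a multiplier in the box $Q=[-\rho,\rho]^n$. Since $h(x)=\max_{u\in Q}\langle u,x\rangle$, we have $u\in\partial h(x)$ exactly when $u\in Q$ and $\langle u,x\rangle=h(x)$. Problem (1.1) is equivalent to

$$\nabla f(x)+u=0,\qquad u\in\partial h(x). \tag{2.1}$$

The following standard fact lets us enforce the second condition with one projection.

**Proposition 2.1.** *Let $c,d>0$ and $v\in R^n$. If $u=P_Q(v/d)$ and $x=(v-du)/c$, then $u\in\partial h(x)$.*

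*Proof.* The projection inequality gives $\langle x,u'-u\rangle\le0$ for all $u'\in Q$, so $\langle u,x\rangle=h(x)$. □

By strict convexity of the squared norm, $Ax^*$ is the same for all $x^*\in X^*$. Hence so is $u^*=-\nabla f(x^*)$. Put

$$D(x)=\rho\|x\|_1-\langle u^*,x\rangle .$$

This function is convex and nonnegative, and it vanishes at $0$ and on $X^*$. Expanding $f$ at $x^*$ gives

$$\varphi(x)-\varphi^*=\tfrac12\|A(x-x^*)\|^2+D(x). \tag{2.2}$$

The set $K=\{x: D(x)=0\}$ is the polyhedral cone on which $x_i=0$ if $|u_i^*|<\rho$, and $u_i^*x_i\ge0$ otherwise. By (2.2), $X^*=\{x\in K: Ax=Ax^*\}$.

Let $\nu_*$ and, for $\delta>0$, $\nu(\delta)$ be the largest numbers in $[0,L]$ such that

$$\nu_*\operatorname{dist}(x)^2\le\|A(x-x^*)\|^2\qquad\forall x\in K,$$

$$\nu(\delta)\operatorname{dist}(x)^2\le\|A(x-x^*)\|^2+D(x)^2/\delta\qquad\forall x\in R^n. \tag{2.3}$$

Define the dual slack by $\eta=\min\big(\{2\rho\}\cup\{\rho-|u_i^*|:|u_i^*|<\rho\}\big)$. It is positive for every instance, including degenerate ones. The next proposition is a variant of the Hoffman argument in [5].

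**Proposition 2.2.**

(i) *We have $\nu_*>0$ and*
$$\max\Big\{\lambda_{\min}(A^\top A),\ \frac{\nu_*}{1+4L\delta/\eta^2}\Big\}\le\nu(\delta)\le\nu_* .$$

(ii) *Let $x^0\notin X^*$. Then (1.2) holds with $\sigma=\nu(\delta)$ for every $\delta\ge\varphi(x^0)-\varphi^*$. Conversely, (1.2) implies $\sigma\le\nu_*$.*

*Proof.* (i) Hoffman's theorem [9] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining linear system. Applied to $X^*$ at points of $K$, it gives $\nu_*>0$. The inequalities $\lambda_{\min}(A^\top A)\le\nu(\delta)\le\nu_*$ follow from the definitions.

For $x\in R^n$ let $x'=P_K(x)$. Working coordinatewise, we find $D(x)\ge\eta\|x-x'\|_1\ge\eta\|x-x'\|$. Therefore

$$\sqrt{\nu_*}\operatorname{dist}(x)\le\sqrt{\nu_*}\|x-x'\|+\|A(x'-x^*)\|\le\|A(x-x^*)\|+2\sqrt L\,D(x)/\eta .$$

The Cauchy–Schwarz inequality gives the remaining bound.

(ii) If $\varphi(x)\le\varphi(x^0)$, then $D(x)^2/\delta\le D(x)$, and (1.2) follows from (2.2) and (2.3). Conversely, let $x\in K$, $z=P_{X^*}(x)$ and $x_t=z+t(x-z)$ with $0<t\le1$. Then $\operatorname{dist}(x_t)=t\operatorname{dist}(x)$ and $\varphi(x_t)-\varphi^*=\frac{t^2}2\|A(x-z)\|^2$. Apply (1.2) to $x_t$ for small $t$. □

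Thus $\nu_*$ is the limit of the best constant in (1.2) as $x^0$ approaches $X^*$. We can now describe the method.

**Algorithm 2.1.**

*Step 0.* Choose $\mu\in(0,L)$ and $x^0\in R^n$. Define $\theta>0$ by $\cosh\theta=\omega=\frac{L+\mu}{L-\mu}$, and let

$$c_k=\cosh k\theta=T_k(\omega),\qquad d_k=\frac{\sinh k\theta}{\sqrt{\mu L}} .$$

Set $u^0=0$ and $k=0$.

*Step 1.* Compute $r^k=\omega x^k-\frac{2}{L-\mu}\nabla f(x^k)$ and

$$v^{k+1}=\begin{cases}r^0,&k=0,\\ 2c_kr^k-(c_{k-1}x^{k-1}-d_{k-1}u^{k-1}),&k\ge1.\end{cases}$$

*Step 2.* Compute

$$u^{k+1}=P_Q(v^{k+1}/d_{k+1}),\qquad x^{k+1}=(v^{k+1}-d_{k+1}u^{k+1})/c_{k+1}.$$

*Step 3.* Increase $k$ by one and return to Step 1.

By Proposition 2.1, $u^k\in\partial h(x^k)$ and $v^k=c_kx^k+d_ku^k$ for $k\ge1$. The memory term in Step 1 is the reflected point, in which the sign of $u$ is reversed. Step 2 soft-thresholds $v^{k+1}/c_{k+1}$, so an implementation needs only bounded ratios of the coefficients. An iteration costs one product with $A$, one with $A^\top$ and $O(m+n)$ further operations.

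## 3. Convergence

We first introduce some auxiliary sequences. Let

$$a_k=\frac{\sinh(k+\frac12)\theta}{\sinh(\theta/2)},\qquad b_k=\frac{\cosh(k+\frac12)\theta}{\cosh(\theta/2)} .$$

We have $\tanh^2(\theta/2)=\mu/L$ and $\sinh^2(\theta/2)=\mu/(L-\mu)$. The addition formulas give $a_0=b_0=1$ and, for $k\ge1$,

$$a_k-a_{k-1}=b_k+b_{k-1}=2c_k,\qquad a_k+a_{k-1}=2Ld_k,\qquad b_k-b_{k-1}=2\mu d_k. \tag{3.1}$$

Put $B=(A^\top A-\mu I)/(L-\mu)$. Then $I-B\succeq0$, but $B$ has negative eigenvalues when $m<n$. For a reference point $z\in R^n$ define

$$E_k=c_k(x^k-z),\qquad U_k=d_k(u^k+\nabla f(z)),$$
$$S_0=N_0=E_0,\qquad S_k=S_{k-1}+2E_k,\qquad N_k=2E_k-N_{k-1},$$
$$\Phi_k(z)=B[S_k]+(I-B)[N_k].$$

In particular, $\Phi_0(z)=\|x^0-z\|^2$.

**Lemma 3.1.** *For every $z\in R^n$ and $k\ge1$,*

$$2U_k=-B(S_k+S_{k-1})-(I-B)(N_k-N_{k-1}), \tag{3.2}$$

$$\Phi_{k-1}(z)-\Phi_k(z)=4\langle E_k,U_k\rangle. \tag{3.3}$$

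*Proof.* The coefficients satisfy $c_{k+1}+c_{k-1}=2\omega c_k$, $d_{k+1}-d_{k-1}=4c_k/(L-\mu)$ and $d_1=2/(L-\mu)$. Hence $U_0=0$, and the algorithm reads

$$E_1+U_1=(I-2B)E_0,\qquad E_{k+1}+U_{k+1}=2(I-2B)E_k-(E_{k-1}-U_{k-1}). \tag{3.4}$$

We claim that for all $k\ge0$,

$$E_k-U_k=BS_k+(I-B)N_k,\qquad E_{k+1}+U_{k+1}=-BS_k+(I-B)N_k .$$

Both hold for $k=0$. If they hold for $k-1$, then

$$E_k-U_k=2E_k-(E_k+U_k)=B(2E_k+S_{k-1})+(I-B)(2E_k-N_{k-1}),$$

and (3.4) gives

$$E_{k+1}+U_{k+1}=-B(2E_k+S_{k-1})+(I-B)(2E_k-N_{k-1}).$$

This proves the claim. Subtracting the formula for $E_k-U_k$ from that for $E_k+U_k$ yields (3.2). Taking the inner product of (3.2) with $2E_k=S_k-S_{k-1}=N_k+N_{k-1}$ yields (3.3). □

If $z\in X^*$, then $\nabla f(z)=-u^*$. Since $u^k-u^*\in\partial D(x^k)$, we get $\langle E_k,U_k\rangle\ge c_kd_kD(x^k)\ge0$. With $R=\max_{z\in X^*}\|x^0-z\|$, it follows that

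$$\Phi_k(z)+I_k\le R^2\quad\forall z\in X^*,\qquad\text{where } I_k=4\sum_{j=1}^kc_jd_jD(x^j). \tag{3.5}$$

If $x^0\in X^*$, then (3.4) with $z=x^0$ and $\langle E_k,U_k\rangle\ge0$ show inductively that $E_k=U_k=0$, so $x^k=x^0$. From now on we assume $x^0\notin X^*$.

Define

$$\bar x^k=\frac1{a_k}\Big(x^0+2\sum_{j=1}^kc_jx^j\Big),\qquad \Gamma_k=D(x^0)+2\sum_{j=1}^kc_jD(x^j),$$

$$\varepsilon_k=\tfrac12\|A(\bar x^k-x^*)\|^2+\Gamma_k/a_k .$$

By (3.1), $\bar x^k$ is a convex combination of the iterates and $S_k=a_k(\bar x^k-z)$. Convexity gives $D(\bar x^k)\le\Gamma_k/a_k$. Hence $\varphi(\bar x^k)-\varphi^*\le\varepsilon_k$, with equality for $k=0$.

**Lemma 3.2.** *For every $k\ge0$, $\varepsilon_k\le\varepsilon_0$.*

*Proof.* Let $V_k$ be the value of $N_k$ at the reference point $\bar x^k$. Then $V_0=0$, and for a general reference point, $N_k=V_k+b_k(\bar x^k-z)$.

Fix $k\ge1$, and take $\Delta=\bar x^k-\bar x^{k-1}$ and $z=(\bar x^k+\bar x^{k-1})/2$. Then

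$$S_k=\tfrac{a_k}2\Delta,\quad S_{k-1}=-\tfrac{a_{k-1}}2\Delta,\quad N_k=V_k+\tfrac{b_k}2\Delta,\quad N_{k-1}=V_{k-1}-\tfrac{b_{k-1}}2\Delta .$$

Substituting into $N_k+N_{k-1}=S_k-S_{k-1}$ and (3.2), and using (3.1), we obtain

$$V_k+V_{k-1}=(L-\mu)d_k\Delta,\qquad 2U_k=-c_k\Delta-(I-B)(V_k-V_{k-1}).$$

Put $\pi_k=(I-B)[V_k]/(2(L-\mu))\ge0$. The inner product of the last two identities gives

$$d_k^2\langle u^k+\nabla f(z),\Delta\rangle\le\pi_{k-1}-\pi_k .$$

Now $u^k+\nabla f(z)=A^\top A(z-x^*)+(u^k-u^*)$. For the first summand,

$$\langle A^\top A(z-x^*),\Delta\rangle=\tfrac12\|A(\bar x^k-x^*)\|^2-\tfrac12\|A(\bar x^{k-1}-x^*)\|^2 .$$

For the second, $\Delta=\frac{2c_k}{a_k}(x^k-\bar x^{k-1})$ and the subgradient inequality give

$$\langle u^k-u^*,\Delta\rangle\ge\frac{2c_k}{a_k}\Big(D(x^k)-\frac{\Gamma_{k-1}}{a_{k-1}}\Big)=\frac{\Gamma_k}{a_k}-\frac{\Gamma_{k-1}}{a_{k-1}} .$$

Consequently $\varepsilon_k+\pi_k/d_k^2\le\varepsilon_{k-1}+\pi_{k-1}/d_k^2$. Since $\pi_0=0$ and $d_k$ is increasing, induction gives $\varepsilon_k+\pi_k/d_k^2\le\varepsilon_0$. □

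The next lemma converts the dissipation $I_k$ into the term $D^2/\delta$ of the error bound. Since (3.5) holds for all solutions at once, the reference solution can be chosen separately for each $k$. This is why uniqueness is not needed.

For $\alpha\in(0,1)$, $\beta=1-\alpha$ and $k\ge1$, put

$$s_k=\alpha a_k+\beta a_{k-1},\qquad p^k=\frac{\alpha a_k\bar x^k+\beta a_{k-1}\bar x^{k-1}}{s_k},\qquad z^k=P_{X^*}(p^k),\qquad \xi_k=s_k\operatorname{dist}(p^k).$$

**Lemma 3.3.** *For every $k\ge1$,*

$$4\alpha\beta c_k^2\|x^k-z^k\|^2+\frac{s_k^2\|A(p^k-x^*)\|^2-\mu\xi_k^2}{L-\mu}+\alpha I_k+\beta I_{k-1}\le R^2. \tag{3.6}$$

*Suppose moreover that $\varepsilon>0$ and $\varepsilon_j\le\varepsilon$ for all $j\ge l$, and let $\nu=\nu\big(L\varepsilon/(L-\mu)\big)$. Then, for $k>l$,*

$$4\alpha\beta c_k^2\|x^k-z^k\|^2+\frac{\nu-\mu}{L-\mu}\,\xi_k^2\le R^2+\frac{\Gamma_l^2}{L\varepsilon}. \tag{3.7}$$

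*Proof.* Every symmetric matrix $H$ satisfies

$$\alpha H[v]+\beta H[w]=H[\alpha v+\beta w]+\alpha\beta H[v-w].$$

Take $z=z^k$ and apply this to $(H,v,w)=(B,S_k,S_{k-1})$ and to $(I-B,N_k,-N_{k-1})$. In both cases $v-w=2E_k$. Since $I-B\succeq0$,

$$\alpha\Phi_k(z^k)+\beta\Phi_{k-1}(z^k)\ge B[s_k(p^k-z^k)]+4\alpha\beta\|E_k\|^2 .$$

Together with (3.5), this proves (3.6).

For $j\ge l$ we have $\Gamma_j\le\varepsilon a_j$. The sequence $\Gamma_j$ is nondecreasing, so for $j>l$ it follows from (3.1) that

$$I_j-I_{j-1}=\frac{(a_j+a_{j-1})(\Gamma_j-\Gamma_{j-1})}{L}\ge\frac{\Gamma_j^2-\Gamma_{j-1}^2}{L\varepsilon}.$$

Summation gives

$$I_j\ge\frac{\Gamma_j^2-\Gamma_l^2}{L\varepsilon}\qquad(j\ge l). \tag{3.8}$$

By convexity, $\alpha\Gamma_k^2+\beta\Gamma_{k-1}^2\ge(\alpha\Gamma_k+\beta\Gamma_{k-1})^2\ge s_k^2D(p^k)^2$. Insert this and (3.8) into (3.6), and apply (2.3) at $p^k$ with $\delta=L\varepsilon/(L-\mu)$. This proves (3.7). □

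We come to the main result. Put

$$\nu_0=\nu\Big(\frac{L(\varphi(x^0)-\varphi^*)}{L-\mu}\Big)>0,\qquad R_0=\sqrt{R^2+D(x^0)/L}.$$

For $x^0=0$ we have $R_0=\max_{z\in X^*}\|z\|$.

**Theorem 3.1.** *Let $A$, $y$, $\rho>0$ and $\mu\in(0,L)$ be arbitrary. Define $\psi\in[0,\theta)$ by $\sinh^2(\psi/2)=\max\{\mu-\nu_0,0\}/(L-\mu)$. Then Algorithm 2.1 satisfies*

$$\operatorname{dist}(x^k)\le\frac{R_0e^{k\psi}}{T_k(\omega)}\le2R_0e^{-k(\theta-\psi)}\qquad(k\ge0).$$

*In particular, if $\mu\le\nu_0$, then*

$$\operatorname{dist}(x^k)\le\frac{R_0}{T_k(\omega)}\le2R_0\left(\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}\right)^k\qquad(k\ge0). \tag{3.9}$$

*Proof.* Note that $\psi<\theta$ because $\nu_0>0$. Let $g_k=c_k\operatorname{dist}(x^k)$ and $G_k=g_0+2\sum_{j=1}^kg_j$. Clearly $g_0\le R_0$. Since $s_kp^k=a_{k-1}\bar x^{k-1}+2\alpha c_kx^k$ and the distance function is convex,

$$\xi_k\le G_{k-1}+2\alpha g_k. \tag{3.10}$$

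By Lemma 3.2, inequality (3.7) holds with $l=0$ and $\varepsilon=\varepsilon_0$. Its right side is at most $R_0^2$, because $\Gamma_0=D(x^0)\le\varepsilon_0$.

Choose $\lambda=e^{-\psi}$ and $\alpha=\lambda/(1+\lambda)$, so that $4\alpha\beta=1/\cosh^2(\psi/2)$. Then (3.7) and (3.10) give, for $k\ge1$,

$$g_k\le R_0\cosh\tfrac\psi2+\tfrac12\sinh\psi\,(G_{k-1}+2\alpha g_k).$$

Using $\cosh\frac\psi2=\frac{1+\lambda}{2\sqrt\lambda}$ and $\sinh\psi=\frac{1-\lambda^2}{2\lambda}$, we can rearrange this as

$$g_k\le W_{k-1},\qquad\text{where } W_k=\frac{R_0}{\sqrt\lambda}+\frac{1-\lambda}{2\lambda}G_k .$$

It follows that $W_k=W_{k-1}+\frac{1-\lambda}{\lambda}g_k\le W_{k-1}/\lambda$. Also

$$W_0\le R_0\,\frac{2-(1-\sqrt\lambda)^2}{2\lambda}\le \frac{R_0}\lambda .$$

Hence $g_k\le R_0e^{k\psi}$. The remaining inequalities follow from $c_k\ge e^{k\theta}/2$ and $e^{-\theta}=(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$. □

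**Remark 3.1.** By Proposition 2.2 and the monotonicity of $\nu(\cdot)$, the condition $\mu\le\nu_0$ holds in each of the following cases:

* $\mu\le\min\{L/2,\nu(2\varepsilon_0)\}$, a choice that exists for every instance and starting point;
* $A^\top A\succeq\mu I$;
* $\mu<\nu_*$ and $\varepsilon_0\le(L-\mu)(\nu_*-\mu)\eta^2/(4L^2\mu)$.

For a distant starting point, $\nu_0$ can be much smaller than $\nu_*$. The next theorem shows that the Chebyshev rate nevertheless persists for all $\mu<\nu_*$.

**Theorem 3.2.**

(i) *For every $\mu\in(0,L)$, the sequence $\{x^k\}$ converges to some $\hat x\in X^*$, and $\|x^k-\hat x\|=O\big((k+1)e^{-k(\theta-\psi)}\big)$.*

(ii) *If $\mu<\nu_*$, in particular if (1.2) holds and $\mu<\sigma$, then*
$$\|x^k-\hat x\|\le C/T_k(\omega)\qquad(k\ge0),$$
*where $C$ depends only on $L,\mu,\nu_*,\eta,R$ and $\varepsilon_0$.*

*Proof.* Take $\alpha=1/2$. Then $s_k=a_{k-1}+c_k$ and $x^k-\bar x^{k-1}=\frac{s_k}{a_{k-1}}(x^k-p^k)$. Since $c_k\le s_k\le(1+e^\theta)a_{k-1}$,

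$$\|x^k-\bar x^{k-1}\|\le\frac{1+e^\theta}{c_k}\big(c_k\|x^k-z^k\|+\xi_k\big). \tag{3.11}$$

(i) Theorem 3.1, (3.10) and (3.6) give

$$\xi_k\le G_k\le(2k+1)R_0e^{k\psi},\qquad c_k^2\|x^k-z^k\|^2\le R^2+\frac{\mu G_k^2}{L-\mu}. \tag{3.12}$$

So the left side of (3.11) is $O((k+1)e^{-k(\theta-\psi)})$. The point $\bar x^k$ lies on the segment from $\bar x^{k-1}$ to $x^k$. Therefore $\{\bar x^k\}$ converges to some $\hat x$, and

$$\|x^k-\hat x\|\le\sum_{j\ge k}\|x^j-\bar x^{j-1}\|\qquad(k\ge1). \tag{3.13}$$

This gives the stated rate, and $\hat x\in X^*$ by Theorem 3.1.

(ii) For $z=P_{X^*}(\bar x^k)$ we have $\|S_k\|\le G_k$, and so $\Phi_k(z)\ge-\mu G_k^2/(L-\mu)$. From (3.5), and (3.8) with $l=0$ and $\varepsilon=\varepsilon_0$, we get

$$\Gamma_k^2\le L\varepsilon_0\Big(R_0^2+\frac{\mu G_k^2}{L-\mu}\Big),\qquad \varepsilon_k\le\frac{LG_k^2}{2a_k^2}+\frac{\Gamma_k}{a_k}.$$

By (3.12) and $a_k\ge e^{k\theta}/2$, it follows that $\varepsilon_k\to0$. The speed is controlled by the six listed quantities, because $R_0^2\le R^2+\varepsilon_0/L$ and Proposition 2.2(i) bounds $\nu_0$ from below in terms of them.

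By the same proposition, we can choose $\varepsilon>0$ with $\nu(L\varepsilon/(L-\mu))\ge(\mu+\nu_*)/2$. We then choose $l$ with $\varepsilon_j\le\varepsilon$ for all $j\ge l$. Both choices depend only on the listed quantities.

Since $\Gamma_l\le\varepsilon a_l$, inequality (3.7) bounds $c_k\|x^k-z^k\|$ and $\xi_k$ uniformly for $k>l$. For $k\le l$ they are bounded by (3.12). The assertion now follows from (3.11), (3.13) and $\|x^0-\hat x\|\le R$. □

The constant $C$ has no separate dependence on the dimension or on the smallest nonzero entry of a solution. The dependence on $\eta$ can also be removed, at the price of a smaller exponent.

**Theorem 3.3.** *Suppose that (1.2) holds and that*

$$\frac{L\mu}{L-\mu}-\frac{4\mu}9<\frac\sigma4. \tag{3.14}$$

*Let $p^k$ be defined with $\alpha=1/2$. There is a constant $C$, depending only on $\mu/L$ and $\sigma/L$, such that*

$$L\operatorname{dist}(x^k)^2+\varphi(p^k)-\varphi^*\le C(LR^2+\varepsilon_0)\,e^{-2k\theta/3}\qquad(k\ge1).$$

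*Proof.* Here $s_k=Ld_k=\sqrt{L/\mu}\,\sinh k\theta$, and we set $s_0=0$. Put

$$w_k=c_kD(x^k),\qquad Y_k=s_k^2\|A(p^k-x^*)\|^2,\qquad Z_k=2s_k^2(\varphi(p^k)-\varphi^*).$$

For a nonnegative sequence $v$, write

$$(\mathcal Tv)_k=v_0+2\sum_{0<j<k}v_j+v_k\quad(k\ge1),\qquad \mathcal S(v)=\sum_{k\ge1}e^{-4k\theta/3}v_k .$$

Products of sequences are taken termwise, and $C_1,C_2$ denote constants depending only on $\mu/L$. Condition (3.14) implies $\mu<\sigma$. By Theorem 3.2(ii) and the Lipschitz continuity of $D$, the sequences $g$ and $w$ are bounded. Hence all series below converge.

Lemma 3.2 and convexity give $\varphi(p^k)\le\varphi(x^0)$ and $s_kD(p^k)\le(\mathcal Tw)_k$. Therefore

$$\sigma\xi_k^2\le Z_k\le Y_k+2s_k(\mathcal Tw)_k. \tag{3.15}$$

Since $L(I_k+I_{k-1})/2=2(\mathcal T(sw))_k$, multiplying (3.6) by $L$ gives

$$Lg_k^2+Y_k+2(\mathcal T(sw))_k\le LR^2+\frac{L\mu}{L-\mu}\xi_k^2. \tag{3.16}$$

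The sequence $\mathcal Tv$ is at most the convolution of $v$ with $(1,2,2,\dots)$, with equality if $v_0=0$. Moreover, $1+2\sum_{i\ge1}e^{-it}=\coth(t/2)$ for $t>0$. It follows that

$$\mathcal S(\mathcal T(sw))=\coth\tfrac{2\theta}3\ \mathcal S(sw)$$

and

$$\mathcal S(s\,\mathcal Tw)\le\coth\tfrac\theta6\cdot\tfrac12\sqrt{L/\mu}\sum_{j\ge0}e^{-j\theta/3}w_j\le\coth\tfrac\theta6\ \mathcal S(sw)+C_1\varepsilon_0 .$$

The last step uses $e^{j\theta}=2\sinh j\theta+e^{-j\theta}$ and $w_j\le\Gamma_j\le\varepsilon_0a_j$. Concavity of $\tanh$ gives $\coth\frac{2\theta}3\ge\frac14\coth\frac\theta6$. Applying $\mathcal S$ to (3.16) and using (3.15), we obtain

$$L\,\mathcal S(g^2)+\tfrac14\mathcal S(Z)\le\frac{L\mu}{L-\mu}\mathcal S(\xi^2)+C_2(LR^2+\varepsilon_0). \tag{3.17}$$

By (3.10), $\xi_k\le(\mathcal Tg)_k$. Young's convolution inequality and $\tanh\frac\theta3\ge\frac23\tanh\frac\theta2$ give

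$$\mathcal S(\xi^2)\le\coth^2\tfrac\theta3\,\big(g_0^2+\mathcal S(g^2)\big)\le\frac{9L}{4\mu}\big(R^2+\mathcal S(g^2)\big).$$

Combining this with (3.17) and $Z_k\ge\sigma\xi_k^2$ yields

$$\Big(\frac\sigma4+\frac{4\mu}9-\frac{L\mu}{L-\mu}\Big)\mathcal S(\xi^2)\le(C_2+1)(LR^2+\varepsilon_0).$$

The bracket is positive by (3.14). Returning to (3.17), we find $L\,\mathcal S(g^2)+\mathcal S(Z)\le C'(LR^2+\varepsilon_0)$, where $C'$ depends only on $\mu/L$ and $\sigma/L$. Keep the $k$th term of each series and use $s_k\ge c_k\ge e^{k\theta}/2$. □

For any fixed $0<t<9/20$, the choice $\mu=t\sigma$ satisfies (3.14) when $\sigma/L$ is small enough. Since $\theta\ge2\sqrt{\mu/L}$, this gives (1.3) with $c=\frac43\sqrt t$, which approaches $2/\sqrt5$.

## 4. Optimality and comparison

We report no numerical experiments, and assess the algorithm by its worst-case behavior instead. A *deterministic $k$-gradient method* is given $x^0,\rho,L,\mu$ and $R_0$. It evaluates $\nabla f$ at $k$ adaptively chosen points, has no other access to $A$ and $y$, and returns a point $x^{\rm out}$. Its other computations are unrestricted. Algorithm 2.1 with output $x^k$ is such a method.

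The following proof adapts Nemirovsky's argument for linear equations [15] to (1.1).

**Theorem 4.1.** *Let $0<\mu<L$, $r>0$, $k\ge1$ and $n\ge m\ge2k+2$. Let $\rho>0$, and assume $\rho^2\ge\mu L^2r^2/(2(L-\mu))$ if $n>m$. There is a starting point $x^0$ such that, for every deterministic $k$-gradient method, some instance of (1.1) satisfies*

$$\|A\|^2\le L,\qquad \nu_0\ge\mu,\qquad R_0=r,\qquad \operatorname{dist}(x^{\rm out})\ge r/T_k(\omega).$$

*Proof.* Let $\lambda_i=\frac{L+\mu}2-\frac{L-\mu}2\cos\frac{i\pi}k$ for $0\le i\le k$. Let $\ell_i$ be the value at $0$ of the $i$th Lagrange basis polynomial for these nodes. Its sign is $(-1)^i$. Interpolating $T_k\big(\frac{L+\mu-2\lambda}{L-\mu}\big)$, which equals $(-1)^i$ at $\lambda_i$, gives $\sum_i|\ell_i|=c_k$.

Set $\Lambda=\operatorname{diag}(\lambda_i)$ and $w_i=r\sqrt{|\ell_i|/c_k}$, so that $\|w\|=r$. If $q$ is a polynomial of degree at most $k$ with $q(0)=1$, then

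$$1=\Big(\sum_i\ell_iq(\lambda_i)\Big)^2\le c_k\sum_i|\ell_i|q(\lambda_i)^2=\frac{c_k^2}{r^2}\|q(\Lambda)w\|^2 .$$

Thus $w$ is at distance at least $r/c_k$ from $\mathcal K_k$, where $\mathcal K_j=\operatorname{span}\{\Lambda w,\dots,\Lambda^jw\}$ and $\mathcal K_0=\{0\}$. The nodes are distinct and positive, and all $w_i\neq0$. So $R^{k+1}$ has an orthonormal basis $e_1,\dots,e_{k+1}$ with $\mathcal K_j=\operatorname{span}\{e_1,\dots,e_j\}$.

Let $\mathbf 1\in R^m$ be the vector of ones and $x^0=(2r\mathbf 1;0)$. For $J\in R^{m\times(k+1)}$ with $J^\top J=I$, define

$$H=J\Lambda J^\top+L(I-JJ^\top),\qquad A=(H^{1/2},\,0),$$
$$x^*=x^0+(Jw;0),\qquad y=Ax^*+\rho H^{-1/2}\mathbf 1 .$$

Then $\mu I\preceq H\preceq LI$. The first $m$ entries of $x^*$ are positive and $-\nabla f(x^*)=(\rho\mathbf 1;0)$, so $x^*$ is a solution by (2.1). We have $D(x)\ge\rho\sum_{i>m}|x_i|$, so the solution is unique by (2.2). Also $D(x^0)=0$, which gives $R_0=r$ and $\varepsilon_0\le Lr^2/2$. The assumption on $\rho$ now gives $\nu_0\ge\mu$ directly from (2.3).

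It remains to choose $J$ while the method runs. For $j\le k$, let $t^j\in R^m$ consist of the first $m$ entries of the $j$th query minus those of $x^0$. Define $t^{k+1}$ in the same way from $x^{\rm out}$. Once $t^j$ is known, choose $Je_j$ to be a unit vector orthogonal to $t^1,\dots,t^j$ and $Je_1,\dots,Je_{j-1}$. This is possible because $m\ge2k+2$.

These choices ensure $J^\top t^j\in\mathcal K_{j-1}$. The last $n-m$ entries of the $j$th gradient vanish, and the first $m$ are

$$J\Lambda(J^\top t^j-w)+L(t^j-JJ^\top t^j)-\rho\mathbf 1 .$$

Since $\Lambda(J^\top t^j-w)\in\mathcal K_j$, this vector is determined by $t^j$ and $Je_1,\dots,Je_j$. So all answers are consistent with the final matrix $J$. Finally, $J^\top t^{k+1}\in\mathcal K_k$, and therefore

$$\|x^{\rm out}-x^*\|\ge\|J^\top t^{k+1}-w\|\ge r/c_k. \qquad\square$$

Theorems 3.1 and 4.1 show that, for $n\ge m\ge2k+2$, the minimax error of deterministic $k$-gradient methods over all instances and starting points with $\|A\|^2\le L$, $\nu_0\ge\mu$ and $R_0\le r$ is exactly $r/T_k(\omega)$. Table 1 compares the exponents with the best earlier ones known to us.

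**Table 1.** The constant $c$ in (1.3) as $\sigma/L\to0$, with tuned parameters (larger is better)

| Method | Assumption | $c$ |
|---|---|---|
| Restarted FISTA [4,14] | (1.2) | $1/e\approx0.37$ |
| Constant momentum [1] | (1.2) | $1/2$ |
| OptISTA [10] with restarts | (1.2) | $\sqrt2/e\approx0.52$ |
| Heavy ball [2] | (1.2), unique solution | $2-\sqrt2\approx0.59$ |
| Method of [17] | $A^\top A\succeq\sigma I$ | $2$ |
| Theorem 3.3 | (1.2) | any $c<2/\sqrt5\approx0.89$ |
| Theorem 3.2 | (1.2); prefactor also depends on $\eta,\nu_*$ | any $c<4$ |
| Theorem 3.1 | $\sigma=\mu\le\nu_0$ | $4$ |

## 5. Conclusion

Adding a reflected box projection to the Chebyshev recurrence gives a method for (1.1) that needs no line search and converges R-linearly for every sensing matrix and every $\mu\in(0,L)$. For $\mu\le\nu_0$ it attains the Chebyshev bound at every step, and in high dimension no deterministic method with the same number of gradients does better on that class. For $\mu<\nu_*$ the same rate holds from every starting point, with a larger constant.

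The best rates require a lower estimate of $\nu_0$ or $\nu_*$, and the distance need not decrease at every step. We do not know whether the exponent in Theorem 3.3 is optimal.

## References

[1] Aujol, J.-F., Dossal, C., Labarrière, H., Rondepierre, A.: Heavy ball momentum for non-strongly convex optimization. arXiv:2403.06930

[2] Aujol, J.-F., Dossal, C., Rondepierre, A.: Convergence rates of the heavy-ball method under the Łojasiewicz property. Math. Program. **198**, 195–254 (2023)

[3] Auslender, A., Teboulle, M.: Interior gradient and proximal methods for convex and conic optimization. SIAM J. Optim. **16**, 697–725 (2006)

[4] Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**, 183–202 (2009)

[5] Bolte, J., Nguyen, T.P., Peypouquet, J., Suter, B.W.: From error bounds to the complexity of first-order descent methods for convex functions. Math. Program. **165**, 471–507 (2017)

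[6] Chaudhry, F., Monod, A., Yano, K.: Explicit bounds on Hoffman constants for sparse polyhedral regularizers. arXiv:2610.15241

[7] Feng, D., Wang, X.: A linearly convergent algorithm for sparse signal reconstruction. J. Fixed Point Theory Appl. **20**, 154 (2018)

[8] Golub, G.H., Varga, R.S.: Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, Part I. Numer. Math. **3**, 147–156 (1961)

[9] Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)

[10] Jang, U., Das Gupta, S., Ryu, E.K.: Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704

[11] Liang, J., Fadili, J., Peyré, G.: Activity identification and local linear convergence of forward–backward-type methods. SIAM J. Optim. **27**, 408–437 (2017)

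[12] Lions, P.-L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964–979 (1979)

[13] Lu, Z., Chen, X.: Generalized conjugate gradient methods for $\ell_1$ regularized convex quadratic programming with finite convergence. Math. Oper. Res. **43**, 275–303 (2018)

[14] Necoara, I., Nesterov, Yu., Glineur, F.: Linear convergence of first order methods for non-strongly convex optimization. Math. Program. **175**, 69–107 (2019)

[15] Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complexity **8**, 153–175 (1992)

[16] Tseng, P.: On linear convergence of iterative methods for the variational inequality problem. J. Comput. Appl. Math. **60**, 237–252 (1995)

[17] Upadhyaya, M., Berg Thomsen, D., Dieuleveut, A., Taylor, A.B.: An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929

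[18] Wadayama, T., Takabe, S.: Chebyshev inertial iteration for accelerating fixed-point iterations. Preprint (2020)
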